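# Approximately Sufficient Features in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature map is approximately sufficient if it costs little Bayes risk under every bounded loss. Van Rooyen and Williamson proposed learning such maps by minimizing a deficiency, using an alternating heuristic with no guarantee. We give a polynomial time algorithm that uses $(1+\epsilon)n$ feature values and comes within a factor $O(\log n)$ of the best $n$-valued map. There is no additive error and no assumption on the distribution, and the factor does not depend on the number of instances or labels.

The algorithm rests on a theorem about unsupervised learning. Any random perturbation of the instances with maximal leakage $\log n$ can be converted, without labels or data, into a feature map with $(1+\epsilon)n$ values. This one map is approximately sufficient, up to a factor $O(\log n)$, for every task that the perturbation approximately preserves. The factor in this theorem is optimal to within $\log\log n$.

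## 1 Introduction

Features are usually fixed before anyone knows which decisions they will support. One would therefore like a small set of features that is nearly as good as the raw data for *all* losses. Van Rooyen and Williamson [1] identified this goal with minimizing a weighted form of Le Cam's deficiency [2, 3]. They also showed that features suit all *tasks* exactly when they allow the instance to be reconstructed.

This leaves two questions. Can features of small deficiency be *computed*? And is there a condition weaker than reconstruction under which they can be found *without labels*? We answer both with the following pipeline.

$$
\text{joint distribution}\ \longrightarrow\ \boxed{\text{Linear Program}}\ \xrightarrow{\ \text{perturbation}\ }\ \boxed{\text{Rounding}}\ \longrightarrow\ \text{feature map}
$$

The first box finds a random perturbation that forgets much about the instance but barely changes the joint distribution. The second turns the perturbation into features, and sees nothing else. If a suitable perturbation is already known, for example a data augmentation, the first box can be skipped.

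Theorem 2 is the guarantee for the whole pipeline. To our knowledge it is the first polylogarithmic approximation for minimum deficiency features. Theorem 3 is the guarantee for the second box, and follows from a decomposition of Markov chains (theorem 4). Theorems 5 and 6 show the limits of what the second box can achieve.

## 2 Notation and Preliminaries

The instance, label and feature spaces $X,Y,Z$ are finite. Markov kernels are row stochastic matrices, so $FR$ means $F$ followed by $R$, and $K_x$ is row $x$ of $K$. Inequalities between vectors or matrices are entrywise. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$. Logarithms are natural, $n\ge2$ is an integer, and inputs to algorithms are tables of rational numbers.

A *feature map* is a kernel $F$ from $X$ to $Z$. It has $|Z|$ values. A loss is a bounded function $L:Y\times A\to\mathbb R_+$, and $\|L\|=\sup L$. Closing the set of loss vectors changes no Bayes risk, so we may assume a Bayes optimal rule $f:X\to A$ exists. Following [1], the *feature gap* $\Delta_L(F)$ is the Bayes risk given $Z$ minus the Bayes risk given $X$. The *reconstruction regret* is

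$$
D_r(x,x')=\mathbb E_{y\sim P_{Y|x}}\big[L(y,f(x'))-L(y,f(x))\big]\ \ge\ 0 .
$$

A *perturbation* is a kernel $K$ from $X$ to $X$. Its *width* and *invariance error* are

$$
w(K)=\sum_{z\in X}\max_{x}K(x,z),\qquad
\iota(K)=\mathbb E_{y\sim P_Y}\mathrm{TV}\big(P_{X|y},\,P_{X|y}K\big).
$$

The number $\log w(K)$ is the maximal leakage of $K$ [4]. If $X'$ is the perturbed instance, then $\iota(K)=\mathrm{TV}(P_{XY},P_{X'Y})$.

The *weighted deficiency* of $F$ is $\delta(F)=\min_R\iota(FR)$, where $R$ ranges over kernels from $Z$ to $X$. This is half the quantity used in [1]. Let $\delta_n$ be its minimum over feature maps with at most $n$ values.

**Theorem 1** (Randomization [2, 3]). *For all $P_{XY}$ and $F$, $\ \delta(F)=\sup_{\|L\|\le1}\Delta_L(F)$.*

## 3 Supervised Feature Learning / Loss Insensitive Features

Computing $\delta_n$ means minimizing $\iota(FR)$ over both factors, which is not a convex problem. The method of [1] optimizes each factor in turn. We keep only one property of the product. If $|Z|\le n$ then

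$$
w(FR)\le\sum_{x'}\sum_{z}R(z,x')\le n .
$$

Hence $\delta_n$ is bounded below by

$$
\lambda_n=\min\{\iota(K):\ w(K)\le n\}. \tag{1}
$$

This is a linear program, since the constraint says that $K_x\le b$ for all $x$, for some vector $b$ of total mass at most $n$.

**Theorem 2.** *For every $\epsilon\in(0,1]$ there are a constant $C_\epsilon$ and a randomized algorithm with the following property. Given $P_{XY}$ and $n$, it runs in expected polynomial time and always returns a feature map $F$ with at most $(1+\epsilon)n$ values such that*

$$
\delta(F)\ \le\ C_\epsilon\log n\cdot\lambda_n\ \le\ C_\epsilon\log n\cdot\delta_n .
$$

*The same holds for Le Cam's unweighted deficiency, that is, with $\mathbb E_{y\sim P_Y}$ replaced by $\max_y$ in the definition of $\iota$.*

All proofs are in the additional material. The extra feature values cost at most $\log_2(1+\epsilon)$ bits. The value $\lambda_n$ also certifies how far any proposed feature map can be from optimal.

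### 3.1 Link to Clustering and Matrix Factorization

More is known when the loss is fixed. For log loss and equally weighted instances, Chaudhuri and McGregor [5] approximate the feature gap within $O(\log|X|)$, and the problem is APX-hard [6]. The information bottleneck is NP-hard [7]. Pinsker's inequality turns a log loss guarantee into a bound on deficiency, but it takes a square root and so gives no approximation ratio. For deficiency itself, Hayashi and Tan [8] determine the asymptotic size of approximately sufficient statistics for large samples from regular parametric families.

The constraint in (1) is that of the $k$-median relaxation [9]. A similar program is used for nonnegative matrix factorization in [10], where the analysis assumes separability. We make no structural assumption.

### 3.2 Link to Linear and Quantum Features

Since theorem 2 compares with $\lambda_n$, its output competes with any scheme of encoding and reconstruction whose overall kernel has width at most $n$. There are three notable cases.

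* **Shared randomness.** Width is convex, so mixtures of $n$-valued schemes qualify.
* **Linear features.** Suppose $K(x,z)=\langle u_x,v_z\rangle$ with vectors in $\mathbb R^n$. Let $x(z)$ maximize column $z$. The stochastic matrix $(K(x(z),z'))_{z,z'}$ has trace $w(K)$. It has at most $n$ nonzero eigenvalues, each of modulus at most one, so $w(K)\le n$.
* **Quantum features.** If $x$ is stored in an $n$-level system and then measured, $K(x,z)=\operatorname{tr}(\rho_xM_z)\le\operatorname{tr}M_z$. Again $w(K)\le n$.

Frenkel and Weiner [11] simulate the third kind exactly by the first. Our features need no shared randomness.

## 4 Unsupervised Feature Learning

Suppose we have no labels, but we know a perturbation that should leave the tasks of interest nearly unchanged.

**Theorem 3.** *For every $\epsilon\in(0,1]$ there are a constant $C_\epsilon$ and a randomized expected polynomial time algorithm with the following property. Given only a perturbation $K$ with $w(K)\le n$, it returns a feature map $F$ with at most $(1+\epsilon)n$ values such that*

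$$
\Delta_L(F)\ \le\ C_\epsilon\log n\cdot\|L\|\cdot\iota(K)
$$

*simultaneously for all label spaces $Y$, all distributions $P_{XY}$ and all losses $L$.*

Not even the marginal $P_X$ is fixed in advance. Theorem 1 gives a converse for each task: if an $n$-valued map has gap at most $\alpha\|L\|$ for all losses, then some perturbation of width at most $n$ has invariance error at most $\alpha$. So, up to the stated factors, a task has compact approximately sufficient features exactly when it is approximately invariant under a narrow perturbation.

For the task $Y=X$ we have $\iota(K)=\Pr(X'\ne X)$, which is the reconstruction criterion of [1]. For other tasks $K$ may move every instance and still have $\iota(K)$ tiny.

Dubois et al. [12] study compression for exactly invariant tasks, where a maximal invariant suffices. Approximate invariance in distribution appears in the analysis of data augmentation in [13]. HaoChen et al. [14] bound the classification error of features built from augmentations under expansion assumptions. Hu et al. [15] bound the number of bits needed to serve a given class of prediction tasks. Theorem 3 needs no group, spectral gap or reversibility, and it covers all bounded losses.

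### 4.1 Link to Small Sets

The natural way to round $K$ is to approximate it by a product $FR$. That leaves an additive error, which can be far larger than $\iota(K)$. However, the reconstruction regret is nonnegative, so it is enough for $FR$ to be *dominated* by powers of $K$.

**Theorem 4.** *Let $\epsilon\in(0,1]$ and $w(K)\le n$. There are kernels $F$ from $X$ to $Z$ and $R$ from $Z$ to $X$, with $|Z|\le(1+\epsilon)n$, and numbers $c_t\ge0$ such that*

$$
FR\ \le\ \sum_{t\ge1}c_tK^t,\qquad \sum_{t\ge1}t\,c_t\le C_\epsilon\log n .
$$

*For fixed $\epsilon$, such $F$ and $R$ can be found in expected polynomial time.*

In Markov chain theory, a rank one minorant of a power of $K$ defines a *small set*. The existence of small sets is classical [16, chapter 5], and Kendall and Montana [17] use them to find a latent discrete structure in chains with densities. Theorem 4 bounds both the number of latent states and the time needed to pass through one, in terms of the width alone. Kitaev [18] obtains a dimension free factorization of channels that are almost idempotent, which we do not assume.

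The proof begins with the entropy increment argument used for random walks [19, 20]. Rows of $K$ carry at most $\log n$ nats about the starting point. Over a run of length a large multiple of $\log n$, a typical step therefore changes little of what is known about the distant future or the distant past. These are statements about averages. Taking a lower quantile of the future laws turns them into an entrywise inequality. Two rounds of sampling then reduce the number of states.

## 5 Illustrations

**Invariance without Invariants.** Let $X$ be a discrete circle with $n(2\ell+1)$ points, where $\ell\ge1$. Let $K$ add a uniform element of $\{-\ell,\dots,\ell\}$, so that $w(K)=n$. The only invariant functions are constants. Yet if the class conditionals discretize densities with bounded second derivatives, the first order terms cancel and $\iota(K)=O(n^{-2})$. Theorem 3 gives a gap of $O(n^{-2}\log n)$, although $K$ can move posteriors by order $1/n$.

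**The Extra Fraction of a Bit.** Theorem 3 fails at $\epsilon=0$, even with two labels.

**Theorem 5.** *For every $n$ there is a distribution with binary labels for which $\lambda_n\le\frac1{n^2(n+1)}$ and $\delta_n\ge\frac1{4n(n+1)}$.*

**The Logarithm.** The next example is built from points and lines of a projective plane. It shows that the factor in theorem 3 cannot be $o(\log n/\log\log n)$, even if many more values are allowed.

**Theorem 6.** *For infinitely many $n$ there is a distribution with $\lambda_n=O(\log\log n/\log n)$ for which every feature map with at most $n\log n$ values has deficiency greater than $1/2$.*

## 6 Conclusion

Loss insensitive features can be computed to within a logarithmic factor by solving one linear program and rounding it. The rounding uses no data, so it also turns known approximate invariances into features for every task that respects them.

Our constants are very large and we have not optimized them. Theorems 5 and 6 limit what can be proved against $\lambda_n$, but they are not hardness results. Whether another efficient algorithm approximates $\delta_n$ within a constant factor remains open.

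## 7 Additional Material

### 7.1 Background

We use two standard inequalities [21].

* **Pinsker.** $\|P-Q\|\le\sqrt{2\,\mathrm{KL}(P\|Q)}$.
* **Efron–Stein.** Let $W$ be a function of independent Bernoulli variables with means $b_z$. If flipping variable $z$ changes $W$ by at most $c_z$, then $\operatorname{Var}W\le\sum_zb_zc_z^2$.

For a nonnegative matrix $H$ on $X\times X$ put

$$
\operatorname{reg}(H)=\sum_{x,x'}P_X(x)H(x,x')D_r(x,x').
$$

This is linear and monotone in $H$. If $H$ is stochastic and $X'\sim H_X$, then

$$
\operatorname{reg}(H)=\mathbb E L(Y,f(X'))-\mathbb EL(Y,f(X))\le\|L\|\,\iota(H). \tag{2}
$$

Given the features, one possible rule is to apply $R$ and then $f$. Therefore

$$
\Delta_L(F)\le\operatorname{reg}(FR)\quad\text{for every kernel }R. \tag{3}
$$

For completeness we check theorem 1 in our normalization. By (2) and (3), $\Delta_L(F)\le\|L\|\delta(F)$. Conversely, let $L$ range over $[0,1]^{Y\times X}$ and let $X'\sim(FR)_X$. The minimax theorem gives

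$$
\delta(F)=\max_L\min_R\big[\mathbb EL(Y,X')-\mathbb EL(Y,X)\big].
$$

After minimizing, the first term is the Bayes risk given $Z$. The second is at least the Bayes risk given $X$. So $\delta(F)\le\max_L\Delta_L(F)$.

### 7.2 Proof of Theorem 4

Let $b(z)=\max_xK(x,z)$. Then $b\le1$ and $\|b\|\le n$. Fix

$$
\gamma=2^{-5},\qquad\eta=2^{-11},\qquad\tau=\frac1{2^{30}\lceil\log_2n\rceil},\qquad\kappa=2\tau\log(n/\tau).
$$

Since $\log(n/\tau)\le23\lceil\log_2n\rceil$, we have $\sqrt{2\kappa}\le\eta$. Define

$$
G_0=\sum_{t\ge0}\tau(1-\tau)^tK^t,\qquad G=KG_0,\qquad m=bG_0,
$$

and write $g_x$ for row $x$ of $G$. The kernel $G$ runs the chain for a geometric time of mean $1/\tau$. From the definitions,

$$
G=\tau K+(1-\tau)KG=\tau K+(1-\tau)GK, \tag{4}
$$

$$
\|m\|\le n,\qquad g_x\le m,\qquad\tau K_x\le m,\qquad(1-\tau)\,mK\le m. \tag{5}
$$

Let $V=\{z:(mK)(z)>0\}$. Note that $b>0$ on $V$. For $z\in V$ define the probability vector

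$$
B_z(u)=\frac{m(u)K(u,z)}{(mK)(z)} .
$$

It serves as a reference distribution for the state preceding $z$. Finally put $h_x=g_xK$, which is supported on $V$.

#### 7.2.1 One Step Changes Little

**Lemma 7.** *For every $x\in X$,*

$$
\sum_{u,z}g_x(u)K(u,z)\,\|g_u-g_z\|\le\eta, \tag{6}
$$

$$
\sum_{u}\sum_{z\in V}\big|g_x(u)K(u,z)-h_x(z)B_z(u)\big|\le\eta. \tag{7}
$$

*Proof.* For a probability vector $p$ supported where $m>0$, let $\Phi(p)=\sum_vp(v)\log\frac{m(v)}{p(v)}$. Jensen's inequality and (5) give

$$
\Phi(p)\le\log n,\qquad\Phi(g_x)\ge0,\qquad\Phi(K_x)\ge\log\tau .
$$

For a mixture $\bar p=\sum_i\alpha_ip_i$ we have

$$
\Phi(\bar p)-\sum_i\alpha_i\Phi(p_i)=\sum_i\alpha_i\,\mathrm{KL}(p_i\|\bar p). \tag{8}
$$

Put $\varphi(u)=\Phi(g_u)$. By (4), $g_u=\tau K_u+(1-\tau)\sum_zK(u,z)g_z$. So (8) gives

$$
(1-\tau)\sum_zK(u,z)\,\mathrm{KL}(g_z\|g_u)\le\varphi(u)-(1-\tau)(K\varphi)(u)+\tau\log(1/\tau).
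$$

Average over $u\sim g_x$. Because $G-(1-\tau)GK=\tau K$, the right side becomes

$$
\tau(K\varphi)(x)+\tau\log(1/\tau)\le\tau\log(n/\tau).
$$

The average divergence is thus at most $\kappa$. Pinsker's and Jensen's inequalities give (6).

The two arrays in (7) are probability distributions. The divergence of the first from the second is

$$
-\Phi(g_x)+\sum_zh_x(z)\log\frac{(mK)(z)}{h_x(z)}\ \le\ \Phi(h_x)-\Phi(g_x)+\log\frac1{1-\tau},
$$

by (5). By (4), $g_x=\tau K_x+(1-\tau)h_x$. So (8) gives $\Phi(g_x)\ge\tau\log\tau+(1-\tau)\Phi(h_x)$, and hence $\Phi(h_x)-\Phi(g_x)\le\tau\log(n/\tau)$. The divergence is at most $\tau\log(n/\tau)+2\tau\le\kappa$. Pinsker's inequality gives (7). ∎

#### 7.2.2 Quantile Reconstructors

For $z\in V$ define a nonnegative vector $r_z$ by

$$
r_z(v)=\max\big\{s\in[0,g_z(v)]:\ B_z\{u:g_u(v)<s\}\le\gamma\big\},
$$

and put $\rho_z=\|r_z\|\le1$. The maximum exists because $s\mapsto B_z\{u:g_u(v)<s\}$ is nondecreasing, left continuous and zero at $0$.

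**Lemma 8.**

(a) *If $0\le\sigma\le aB_z$ for a scalar $a\ge0$, then $\sigma G\ge(\|\sigma\|-\gamma a)_+\,r_z$.*

(b) *For every $x$, $\ \sum_zh_x(z)(1-\rho_z)\le3\eta/\gamma$.*

*Proof.* (a) Fix $v$. The set of $u$ with $g_u(v)<r_z(v)$ has $\sigma$-mass at most $\gamma a$. Restrict the sum $(\sigma G)(v)=\sum_u\sigma(u)g_u(v)$ to the other $u$.

(b) By maximality of $r_z(v)$,

$$
\mathbb E_{u\sim B_z}\big(g_z(v)-g_u(v)\big)_+=\int_0^{g_z(v)}B_z\{u:g_u(v)<s\}\,ds\ \ge\ \gamma\big(g_z(v)-r_z(v)\big).
$$

Summing over $v$ gives $\gamma(1-\rho_z)\le\mathbb E_{u\sim B_z}\|g_u-g_z\|$. Now average over $z\sim h_x$. As $\|g_u-g_z\|\le2$, (6) and (7) bound the result by $\eta+2\eta$. ∎

#### 7.2.3 A Linear Number of Values

Say that $S\subseteq V$ *serves $x$ at level $c$* if $g_xG$ dominates a nonnegative combination of $\{r_z:z\in S\}$ whose total mass is at least $c$. Enlarging $S$ preserves this property.

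Fix $x$. For $z\in V$ define

$$
a_z=\frac{h_x(z)}{b(z)},\qquad
\mu_z(u)=\frac{\min\{g_x(u)K(u,z),\ h_x(z)B_z(u)\}}{b(z)} .
$$

Then $\mu_z\le g_x$ and $\mu_z\le a_zB_z$. For $S\subseteq V$ put

$$
W_x(S)=\sum_u\min\Big\{g_x(u),\sum_{z\in S}\mu_z(u)\Big\}-\sum_{z\in S}(\gamma+1-\rho_z)\,a_z .
$$

Clearly $W_x(S)\le1$. A *sample* of $A\subseteq V$ is a random subset that contains each $z\in A$ independently with probability $b(z)$.

**Lemma 9.**

(a) *Every $S$ serves every $x'$ at level $W_x(S)-\|g_x-g_{x'}\|$.*

(b) *If $h_x(A)\ge\frac12$ and $S$ is a sample of $A$, then $\mathbb EW_x(S)\ge\frac18$ and $\operatorname{Var}W_x(S)\le4\max_{z\in A}a_z$.*

*Proof.* (a) Scaling down at each $u$, choose $0\le\sigma_z\le\mu_z$ with

$$
\sum_{z\in S}\sigma_z=\min\Big\{g_{x'},\sum_{z\in S}\mu_z\Big\}.
$$

Lemma 8(a) gives $g_{x'}G\ge\sum_{z\in S}(\|\sigma_z\|-\gamma a_z)_+\,r_z$. Since $\|\sigma_z\|\le a_z$, the term for $z$ has mass at least $\|\sigma_z\|-\gamma a_z-(1-\rho_z)a_z$. Finally, $\sum_z\|\sigma_z\|$ differs from the first sum in $W_x(S)$ by at most $\|g_x-g_{x'}\|$.

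(b) Fix $u$ with $g_x(u)>0$ and let $s(u)=\sum_{z\in A}b(z)\mu_z(u)\le g_x(u)$. For $t_z\in[0,1]$ we have $\min\{1,\sum t_z\}\ge1-\prod(1-t_z)$. By independence,

$$
\mathbb E\min\Big\{g_x(u),\sum_{z\in S}\mu_z(u)\Big\}\ \ge\ g_x(u)\big(1-e^{-s(u)/g_x(u)}\big)\ \ge\ \frac{s(u)}2 .
$$

By (7), $\sum_us(u)\ge h_x(A)-\eta$. By lemma 8(b), the subtracted sum in $W_x(S)$ has mean at most $\gamma+3\eta/\gamma=5/64$. So $\mathbb EW_x(S)\ge\frac14-\frac\eta2-\frac5{64}\ge\frac18$.

Adding or removing $z$ changes $W_x$ by at most $2a_z$. The Efron–Stein inequality bounds the variance by $4\sum_{z\in A}b(z)a_z^2=4\sum_{z\in A}h_x(z)a_z\le4\max_Aa_z$. ∎

**Lemma 10.** *There are kernels $F,R$ with $|Z|\le2^{18}n$ and $FR\le64\,G^3$.*

*Proof.* **Centres.** We first reduce to $2n$ starting points, by filtering as in [9]. Call $u$ *settled* if $\sum_zK(u,z)\|g_u-g_z\|\le2\eta$. By (6) and Markov's inequality, every $g_x$ gives mass at least $\frac12$ to the settled points.

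For settled $u$, the set $N(u)=\{z:\|g_u-g_z\|\le4\eta\}$ satisfies $b(N(u))\ge K(u,N(u))\ge\frac12$. Choose a maximal family of settled points whose rows $g_u$ are pairwise more than $8\eta$ apart, and call its members *centres*. Their sets $N(u)$ are disjoint, so there are at most $2n$ centres. The row of every settled point is within $8\eta$ of the row of a centre.

**Sampling and repair.** Draw one sample $S_0$ of $V$. For each centre $x$, let $a^*>0$ be a median of $a_z$ under $z\sim h_x$. Both

$$
A^-=\{z:a_z\le a^*\}\qquad\text{and}\qquad A^+=\{z:a_z\ge a^*\}
$$

have $h_x$-mass at least $\frac12$. By lemma 9(b) and Chebyshev's inequality,

$$
\Pr\big(W_x(S_0\cap A^-)<\tfrac1{16}\big)\le2^{10}a^* .
$$

If this failure occurs, we repair it using $A^+$. A fresh sample $S'$ of $A^+$ has expected size $\sum_{A^+}h_x(z)/a_z\le1/a^*$. Since $W_x\le1$ and $\mathbb EW_x(S')\ge\frac18$, we have $W_x(S')\ge\frac1{16}$ with probability at least $\frac1{16}$. So with probability at least $\frac1{32}$, both $W_x(S')\ge\frac1{16}$ and $|S'|\le32/a^*$. Redraw $S'$ until this happens.

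Let $S$ be the union of $S_0$ and all repair sets. The repair for one centre adds at most $2^{10}a^*\cdot32/a^*=2^{15}$ points in expectation. Hence $\mathbb E|S|\le n+2^{16}n$. Repeat the construction until $|S|\le2^{18}n$.

**The kernels.** By lemma 9(a), $S$ serves every settled point at level $\frac1{16}-8\eta\ge\frac1{32}$. For any $x$, row $x$ of $G^3$ equals $\sum_ug_x(u)\,g_uG$. Keeping only settled $u$ gives coefficients $\alpha_{xz}\ge0$ with

$$
\sum_{z\in S}\alpha_{xz}r_z\le(G^3)_x,\qquad s_x:=\sum_{z\in S}\alpha_{xz}\rho_z\ge\frac1{64}.
$$

Take $Z=\{z\in S:\rho_z>0\}$, $R_z=r_z/\rho_z$ and $F(x,z)=\alpha_{xz}\rho_z/s_x$. ∎

#### 7.2.4 Reducing to $(1+\epsilon)n$ Values

Take $F,R$ from lemma 10 and let $P=RKF$, a kernel on $Z$. Each row of $RK$ is at most $b$. So each row of $P$ is at most $\beta=bF$, and $\|\beta\|\le n$. Decreasing $\epsilon$ if necessary, assume it is rational. Put

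$$
\theta=2^{-21}\epsilon,\qquad k=\Big\lceil\frac{16}{\theta^2\epsilon}\Big\rceil,\qquad c=\frac{\theta\epsilon}{8}\,k^{-k}.
$$

**Lemma 11.** *There is $T\subseteq Z$ with $|T|\le(1+\epsilon)n$ such that every $i\in Z$ has $P^{t_i}(i,T)\ge c$ for some $0\le t_i\le k$.*

*Proof.* Draw an edge $i\to j$ when $P(i,j)\ge1/k$. Call $i$ *diffuse* if the entries of $P_i$ smaller than $1/k$ sum to at least $\epsilon/4$.

Consider the strongly connected components that have no outgoing edge and no diffuse vertex. If $Q$ is one of them and $i\in Q$, then $\beta(Q)\ge P(i,Q)\ge1-\epsilon/4$. So there are at most $n/(1-\epsilon/4)\le(1+\epsilon/3)n$ of them. Put one vertex from each into $T$. Also put each vertex of $Z$ into $T$ independently with probability $\theta$.

We claim that each $i$ now fails the required condition with probability at most $\theta$. A vertex counts as reachable from itself. There are three cases.

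1. *At least $k$ vertices are reachable from $i$.* Then at least $k$ are reachable within $k-1$ steps. One of these is chosen, except with probability $(1-\theta)^k\le\theta$. The path to it has probability at least $k^{-k}$.

2. *Fewer than $k$ vertices are reachable, and one of them, $j$, is diffuse.* Let $s\ge\epsilon/4$ be the sum of the small entries of $P_j$. The part of this sum on randomly chosen vertices has mean $\theta s$ and variance at most $\theta s/k$. It is at least $\theta s/2\ge\theta\epsilon/8$, except with probability $4/(\theta sk)\le\theta$. Follow a shortest path to $j$ and take one more step.

3. *Fewer than $k$ vertices are reachable, and none is diffuse.* Then $i$ reaches one of the components above, and reaches its representative in fewer than $k$ steps.

Add every failing vertex to $T$, with $t_i=0$. The random and failing vertices together number at most $2\theta|Z|\le\epsilon n/4$ in expectation. With probability at least $\frac12$ they number at most $\epsilon n/2$. Repeat until this holds. ∎

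Define a feature map with values in $T$ by

$$
F'(x,j)=\sum_{i\in Z}F(x,i)\,\frac{P^{t_i}(i,j)}{P^{t_i}(i,T)},\qquad j\in T,
$$

and let $R'$ consist of the rows of $R$ indexed by $T$. Since $FP^tR=(FRK)^tFR$,

$$
F'R'\ \le\ \frac1c\sum_{t=0}^kFP^tR\ \le\ \frac1c\sum_{t=0}^k64^{t+1}(G^3K)^tG^3 .
$$

Each $(G^3K)^tG^3$ is a mixture of positive powers of $K$, with mean exponent $3(t+1)/\tau+t$. The numbers $c$ and $k$ depend only on $\epsilon$, and $1/\tau=O(\log n)$. This proves the inequality in theorem 4.

It remains to check the running time. The matrix $G_0=\tau(I-(1-\tau)K)^{-1}$ requires one rational matrix inversion. The other steps use sorting, graph search and rational arithmetic on numbers of polynomial length. Every random trial has a checkable outcome and succeeds with probability at least $1/32$. The expected time is therefore polynomial. ∎

### 7.3 Proofs of Theorems 2 and 3

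*Proof of theorem 3.* Take $F,R$ from theorem 4. They depend only on $K$, $n$ and $\epsilon$. Fix any $P_{XY}$ and $L$. Kernels contract total variation, so the triangle inequality gives $\iota(K^t)\le t\,\iota(K)$. By (3), the monotonicity of $\operatorname{reg}$, and (2),

$$
\Delta_L(F)\le\operatorname{reg}(FR)\le\sum_tc_t\operatorname{reg}(K^t)\le\|L\|\,\iota(K)\sum_tt\,c_t\le C_\epsilon\log n\,\|L\|\,\iota(K).\qquad∎
$$

*Proof of theorem 2.* Solve (1) exactly, and apply theorem 3 to an optimal $K$. Theorem 1 gives $\delta(F)\le C_\epsilon\log n\cdot\lambda_n$, and we saw that $\lambda_n\le\delta_n$.

In the unweighted case (1) is still a linear program, and its value is still a lower bound. Write $\delta^\pi$ for the weighted deficiency under the prior $\pi$. The minimax theorem gives

$$
\min_R\max_y\mathrm{TV}(P_{X|y},P_{X|y}FR)=\max_\pi\delta^\pi(F).
$$

The map from theorem 3 works for all priors at once. So the right side is at most $C_\epsilon\log n\cdot\max_y\mathrm{TV}(P_{X|y},P_{X|y}K)$. ∎

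### 7.4 Proof of Theorem 5

Let $X$ be uniform on $\{0,\dots,n\}$, with $p_x=\Pr(Y=1\mid x)=x/n$. Let $K$ move to each neighbouring integer in this range with probability $1/(2n)$, and otherwise stay put. Each column is maximized on the diagonal, so $w(K)=n$.

The joint probabilities are affine in $x$, so $K$ changes them only at the two endpoints. There each of four entries changes by $1/(2n^2(n+1))$. Thus $\iota(K)=1/(n^2(n+1))$.

Now take any feature map with at most $n$ values, with posteriors $q_z$. Some $a_0\in\{0,1/n,\dots,1\}$ is at distance at least $1/(2n)$ from every $q_z$. Put $a_\pm=a_0\pm1/(2n)$ and

$$
\Gamma(a)=\mathbb E|p_X-a|-\mathbb E|q_Z-a| .
$$

By Jensen's inequality $\Gamma\ge0$, and $\Gamma$ vanishes outside $(0,1)$. The function $\frac12|p-a_-|+\frac12|p-a_+|-|p-a_0|$ is a tent of height $1/(2n)$ supported on $[a_-,a_+]$. Therefore

$$
\tfrac12\Gamma(a_-)+\tfrac12\Gamma(a_+)-\Gamma(a_0)=\frac1{2n(n+1)},
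$$

and so $\Gamma(a)\ge1/(2n(n+1))$ for some $a\in(0,1)$.

The misclassification loss with costs $a$ and $1-a$ has Bayes risk $\min\{(1-a)p,\,a(1-p)\}$. This is an affine function minus $|p-a|/2$, so its feature gap is $\Gamma(a)/2$. Theorem 1 completes the proof. ∎

### 7.5 Proof of Theorem 6

Take a projective plane of large prime order $q$, and put $d=q+1$. It has $N=q^2+q+1\le d^2$ points and $N$ lines. Each point lies on $d$ lines, and each line contains $d$ points.

**Lemma 12.** *Let $(A,B)$ be a random incident pair of a point and a line, with any distribution. Then*

$$
H(A,B)\le\log d+\frac1d+600\,I(A;B)\log d .
$$

*Proof.* Write $I=I(A;B)$. Let $1-u$ and $1-v$ be the largest probabilities of a point and of a line. By data processing, independent copies of $A$ and $B$ are incident with probability at least $e^{-I}\ge1-I$.

Two distinct lines share one point, so their masses under $A$ sum to at most $2-u$. Hence all lines but at most one have mass at most $1-u/2$. These lines have total probability at least $v$ under $B$. It follows that $uv\le2I$.

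By symmetry assume $u\le v$. If $v<1/100$, Fano's inequality gives

$$
H(A)+H(B)\le2\log2+\tfrac4{100}\log d\le\log d .
$$

Otherwise $u\le200I$. Fano's inequality now gives

$$
H(A)\le u\log(e/u)+u\log N\le\frac1d+3u\log d,
$$

where we used $t\log(e/t)\le1$ with $t=ud$. Finally $H(B\mid A)\le\log d$. ∎

**The distribution.** Let $Y=(Y_1,\dots,Y_d)$ consist of independent uniform points. Choose a level $j$ uniformly from $\{0,\dots,d\}$. For $i\le j$ let $X_i$ be an independent uniform line through $Y_i$. For $i>j$ let $X_i=Y_i$. Each level contains $N^d$ instances.

**The perturbation.** Put $s=836$. At levels $j\le d-s$, let $K$ replace the next $s$ points by independent uniform lines through them. At the other levels let it move to one fixed instance. Then

$$
\iota(K)\le\frac s{d+1},\qquad w(K)\le n:=\big\lceil(d+1)N^dd^{-s}\big\rceil+1 .
$$

For large $q$ we have $n\le3N^dd^{-835}$ and $\log n=\Theta(d\log d)$. Hence $\lambda_n=O(\log\log n/\log n)$.

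**Restricting to one level.** Suppose $\delta(F)\le\frac12$. Let $P$ be the law of $(Y,X)$, and let $Q$ be the law of the label and the optimally reconstructed instance. Then $\sum\min\{P,Q\}\ge\frac12$. So for some level $j$, the part of this sum on level $j$ is at least $\frac14(P(j)+Q(j))$, where $P(j)$ and $Q(j)$ are the masses of that level. The conditional laws $P_j,Q_j$ therefore satisfy

$$
\omega:=\sum\min\{P_j,Q_j\}\ge\tfrac14 .
$$

Extend $Q_j$ to include the feature $z$. Label and instance are conditionally independent given $z$, because we conditioned only on the reconstructed instance. From now on let $(Z,Y,X)$ have the law

$$
\tilde Q(z,y,x)=\frac1\omega\,Q_j(z,y,x)\min\Big\{1,\frac{P_j(y,x)}{Q_j(y,x)}\Big\}.
$$

Conditional mutual information is the least divergence from a conditionally independent law. Since $\tilde Q\le4Q_j$, this gives $I(Y;X\mid Z)\le\log4$. The marginal of $(Y,X)$ is at most $4P_j$, and $P_j$ is uniform on $N^dd^j$ pairs. Hence

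$$
H(Y,X)\ge d\log N+j\log d-\log4 .
$$

**Counting feature values.** Let $S_i=(Z,Y_{<i},X_{<i})$. The chain rule gives

$$
\sum_iI(Y_i;X_i\mid S_i)\le\sum_iI(Y_i;X\mid Z,Y_{<i})=I(Y;X\mid Z)\le\log4 .
$$

For $i\le j$ apply lemma 12 conditionally on $S_i$. For $i>j$ we have $X_i=Y_i$, so $H(Y_i,X_i\mid S_i)=I(Y_i;X_i\mid S_i)$. Summing over $i$,

$$
H(Y,X\mid Z)\le j\log d+1+600\log4\cdot\log d\le j\log d+1+832\log d .
$$

Since $\log|Z|\ge H(Y,X)-H(Y,X\mid Z)$, for large $q$ we obtain

$$
|Z|\ \ge\ \frac{N^d}{4e\,d^{832}}\ \ge\ \frac{n\,d^3}{12e}\ >\ n\log n .\qquad∎
$$
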